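# On the Rate and the Storage of Watson's Algorithm for One-Sided Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a compact interval, let $f,\phi_1,\dots,\phi_p\in C(X)$, and put

$$r(x,\alpha)=f(x)-\sum_{i=1}^p\alpha_i\phi_i(x),\qquad P=\{\alpha: r(x,\alpha)\ge0,\ x\in X\}.$$

The one-sided Chebyshev problem asks for $\alpha\in P$ minimising $\max_x r(x,\alpha)$. We suppose that $P$ is non-empty and denote the minimum by $m$. For a finite set $Y\subset X$, let $h(Y)$ be the value of the linear program

$$\text{minimise } h\quad\text{subject to}\quad 0\le r(x,\alpha)\le h,\quad x\in Y.\tag{1.1}$$

Starting from a finite set $X^0$ on which the $\phi_i$ are linearly independent, consider the following steps.

1. Find a solution $(\alpha^k,h_k)$ of (1.1) for $Y=X^k$.
2. Find a maximum point $x_1^k$ and a minimum point $x_2^k$ of $r(\cdot,\alpha^k)$ on $X$.
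3. Choose $Y^k\subset X^k$ with $h(Y^k)=h_k$, and set $X^{k+1}=Y^k\cup\{x_1^k,x_2^k\}$.

Any sequence produced in this way is a *run*. It is a *full run* if $Y^k=X^k$ for all $k$. Watson [1] showed that on a full run $h_k\to m$ and every limit point of $\{\alpha^k\}$ lies in $P$. He gave no rate. He also remarked that only the $p+1$ points belonging to basic variables need be carried forward, which is a particular choice in step 3.

We determine how far these results can be improved, in rate and in storage.

(i) For $p\ge2$, the best of $\alpha^0,\dots,\alpha^k$ on a full run has error $O(k^{-2/(p-1)})$ (Section 2). For each $k$ there is a problem attaining this order, although its linear programs are non-degenerate and no ties occur (Section 4).

(ii) There is a single problem, with $p=3$, $C^\infty$ data and a strictly feasible point, on which **every** run with $|X^k|$ bounded stays away from $P$ (Section 5). The retained points may be chosen with complete knowledge of the problem. Thus $p+1$ points do not suffice, nor does any other fixed number. For each prescribed bound, a modified problem also has $\lim h_k<m$.

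The algorithm is a relative of the first algorithm of Remes [2] and of Kelley's method [3], but it adds two points at each step, however small the violation at one of them. Our examples exploit this. The maximum points reveal almost flat constraints, which steer the next solution to a place where the minimum points so far retained are of no help.

The closest lower bound that we know is the example for Kelley's method in [4, Section 3.3.2]. Its number of steps is exponential in the dimension but only logarithmic in the accuracy, and it depends on a choice among several solutions of the linear programs. Rates for related methods, under regularity or strong convexity assumptions, are given in [5, 6]. Sufficient conditions for discarding constraints appear in [7, 8], and Laurent and Carasso [9] avoid the Haar condition by a different exchange algorithm. We know of no earlier example that defeats all ways of discarding. Section 2 adapts a packing argument of Dudley [10], used for adaptive polyhedral approximation by Kamenev [11]. The induction in Lemma 6 is modelled on the pebbling of binary trees [12].

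We measure the error of a vector by

$$E(\alpha)=\max_{x\in X}\max\{-r(x,\alpha),\ r(x,\alpha)-m\},$$

which vanishes exactly at the best approximations. We write $\Lambda$ for the least constant such that $\max_X|g|\le\Lambda\max_{X^0}|g|$ for all $g$ in the span of the $\phi_i$. Positive constants depending only on $p$ are denoted by $c_p$ and $C_p$. A point of $X^k$ is said to be *held* at step $k$.

## 2. The Full Algorithm and an Upper Bound

**THEOREM 1.** *Let $p\ge2$ and $k\ge1$, and put $\epsilon=C_p\Lambda m\,k^{-2/(p-1)}$. On every full run there is $j\le k$ such that*

$$-\epsilon\le r(x,\alpha^j)\le h_k+\epsilon,\qquad x\in X.\tag{2.1}$$

*In particular $E(\alpha^j)\le\epsilon$. If some $\bar\alpha$ satisfies $0<\sigma\le r(x,\bar\alpha)\le M$ on $X$, then also $m-h_k\le2M\epsilon/\sigma$.*

*Proof.* The case $m=0$ is trivial. By John's theorem we may change the basis so that $|\alpha|\le\max_X|\sum\alpha_i\phi_i|\le\sqrt p\,|\alpha|$, where $|\alpha|$ is the Euclidean norm. All iterates satisfy $0\le r\le m$ on $X^0$, so any two are within $R=\Lambda m$ of each other.

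Let $V(\alpha)=\max_x\max\{-r(x,\alpha),r(x,\alpha)-h_k\}$, and suppose that $V_j=V(\alpha^j)>\epsilon$ for all $j<k$. One of the affine functions $-r(x_2^j,\cdot)$ and $r(x_1^j,\cdot)-h_k$, say $g_j$, satisfies

$$g_j(\alpha^j)=V_j,\qquad g_j\le V,\qquad g_j(\alpha^i)\le0\quad(j<i\le k).$$

Put $u_j=\nabla g_j/|\nabla g_j|$ and $w_j=V_j/|\nabla g_j|$, so that $V_j/\sqrt p\le w_j\le R$. For integers $\lambda,\mu\ge0$ put $U=(5/4)^\lambda\epsilon$ and $w=(5/4)^\mu U/\sqrt p$, and let $J$ be the set of $j<k$ with

$$U<V_j\le5U/4,\qquad w<w_j\le5w/4.$$

These sets partition the indices. For $i,j\in J$ we have

$$u_j\cdot(\alpha^i-\alpha^j)\le w/2,\qquad\text{and}\qquad u_j\cdot(\alpha^i-\alpha^j)\le-w\quad\text{if } i>j.$$

Let $K$ be the convex hull of $\{\alpha^j:j\in J\}$, and put $\beta^j=\alpha^j+2Ru_j$. The distance from $\beta^j$ to $K$ lies between $2R-w/2$ and $2R$, and for $i\ne j$

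$$|\beta^i-\beta^j|^2\ge4R\,(u_i-u_j)\cdot(\alpha^i-\alpha^j)\ge2Rw.$$

The open balls of radius $\rho=(Rw/2)^{1/2}$ about the $\beta^j$ are therefore disjoint. Their points lie at distances between $2R-2\rho$ and $2R+\rho$ from $K$. By Steiner's formula this shell has volume at most $C_pR^{p-1}\rho$, whence $|J|\le C_p(R/w)^{(p-1)/2}$.

Summing over $\lambda$ and $\mu$ gives $k\le C_p(R/\epsilon)^{(p-1)/2}$. This is false if the constant in $\epsilon$ is large enough, and (2.1) follows.

Finally, $(\sigma\alpha^j+\epsilon\bar\alpha)/(\sigma+\epsilon)$ lies in $P$, and its residual is at most $h_k+\epsilon+M\epsilon/\sigma$. ∎

## 3. Linear Programming and Almost Flat Constraints

It is convenient to specify a problem by a list of affine functions $R(\alpha)$. Take $C^\infty$ functions $0\le\chi_R\le1$ with disjoint supports, each equal to 1 at exactly one point, and set

$$r(x,\alpha)=1+\sum_R\chi_R(x)\,(R(\alpha)-1).\tag{3.1}$$

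A maximum greater than 1, or a minimum less than 1, can be attained only at these points. We identify each such point with its function $R$.

Write $\alpha=(s,y)$ with $y\in\mathbb R^{p-1}$. Fix boxes $B_0\subset B_1\subset\cdots$ in $\mathbb R^{p-1}$ and a point $y_0$ interior to $B_0$. Fix numbers $1/4=b_0>b_1>\cdots\ge1/8$ whose differences $d_j=b_{j-1}-b_j$ are non-increasing and at most $1/16$. Put

$$A_0=1,\qquad A_j=A_{j-1}d_j/4.$$

A *ramp of level $j$* is an affine function $1+A_j\ell$ such that

$$|\ell(\alpha)-((-1)^js-b_j)|\le d_{j+1}/100\qquad\text{on }[-1,1]\times B_{j+1}.\tag{3.2}$$

For the rest of this section let $j\ge1$, and let $L'=1+A_{j-1}\ell'$ and $L=1+A_j\ell$ be ramps of levels $j-1$ and $j$. Put $\Omega=[-1,1]\times B_j$ and $\hat s=(-1)^{j-1}s$. The *ridge* is the set of points of $\Omega$ at which $L=L'$. It contains exactly one point for each $y\in B_j$.

**LEMMA 1.**

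(i) *On $\Omega$ we have $\max(L,L')\ge h_*$, where*
$$h_*=1-A_j(b_{j-1}+b_j+d_j/50)>1-A_j.$$
*On the ridge, $L<1$ and $d_j/25\le b_{j-1}-\hat s\le d_j/5$.*

(ii) *If $y\in B_0$ and $|\hat s-b_{j-1}|\le d_j/2$, then all ramps are positive, and those of level at most $j-2$ do not exceed $1-4A_j$.*

(iii) *At a ridge point with $y\in B_0$, every ramp of level $j+1$ exceeds 1 and exceeds all ramps of other levels.*

*Proof.* Put $\theta=d_j/4$. On $\Omega$, the sum $\ell+\ell'$ is within $d_j/50$ of $-(b_{j-1}+b_j)$, so it lies in $[-0.51,-0.24]$. Also

$$\max(L,L')\ge1+A_j(\ell+\ell')/(1+\theta),\tag{3.3}$$

with equality on the ridge. There $\ell'=\theta(\ell+\ell')/(1+\theta)$ lies in $[-0.13d_j,-0.05d_j]$. Together with (3.2), this gives (i).

Let $1+A_i\ell_i$ be a ramp of level $i$. In (ii) we have $|\ell_i|<1$, which gives positivity. Let $i\le j-2$. If $i$ and $j$ have the same parity, then $\ell_i\le-1/8$. Otherwise

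$$\ell_i\le d_j/2-d_{i+1}-d_{i+2}+d_{i+1}/100.$$

In both cases $\ell_i\le-d_j$, and so $A_i\ell_i\le-A_{j-1}d_j=-4A_j$.

In (iii), parts (i) and (ii) and (3.2) give $\ell_i<0$ for $i\le j$, and $\ell_{j+1}\ge0.8d_j$. For $i\ge j+2$ we have $A_i\ell_i\le A_{j+2}\le A_{j+1}d_j/4$. ∎

**LEMMA 2.** *Let $Y$ consist of $L'$, $L$, some ramps of level at most $j-2$, and a set $\mathcal Q$ of affine functions such that*

(a) *$0\le Q\le1/2$ on $[-1,1]\times\{y_0\}$ for all $Q\in\mathcal Q$;*

(b) *if $|s|\le1$ and $0\le Q(s,y)\le1$ for all $Q\in\mathcal Q$, then $y$ is interior to $B_j$.*

*Then every solution of* (1.1) *lies on the ridge, with $h=L<1$. Every subset of $Y$ with value $h(Y)$ contains $L$ and $L'$. Moreover, a ridge point with $y\in B_0$ and $0\le Q\le1/2$ for all $Q\in\mathcal Q$ is feasible with $h=L$.*

*Proof.* The last assertion follows from Lemma 1(i), (ii). Applied with $y=y_0$, it gives a feasible point interior to $\Omega$ with $h<1$.

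The segment from this point to any solution consists of feasible points with $h<1$. It cannot meet the boundary of $\Omega$, because of (b) and because $\max(L,L')>1$ at the points of $\Omega$ with $|s|=1$. Thus every solution lies in $\Omega$, and $h(Y)\ge h_*$. At a solution, $L,L'<1$ forces $|s|<0.26$, so both ramps are positive.

If $L'$ is removed, take $y=y_0$ and $\hat s=b_{j-1}+d_j/2$. Then

$$L\le1-A_j(b_{j-1}+b_j+0.49d_j)<h_*.$$

If $L$ is removed, take $y=y_0$ and $\hat s=b_{j-1}-d_j/2$. Then $L'\le1-1.96A_j<h_*$. In both cases the other functions lie in $[0,h_*)$, by (a) and Lemma 1(ii).

Removing either ramp therefore lowers the value. It follows that both equal $h$ at every solution. ∎

## 4. The Full Algorithm and a Lower Bound

**THEOREM 2.** *For every $p\ge2$ and $k\ge1$ there are a problem with $C^\infty$ data, an initial set of $2^{p-1}+2$ points with $\Lambda\le C_p$, and a number $\sigma\ge c_pk^{-2/(p-1)}$, with the following properties.*

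(i) *Some $\bar\alpha$ satisfies $\sigma\le r(x,\bar\alpha)\le3$ on $X$. In particular $m\le3$.*

(ii) *At each step $i\le k$ of the full run, $\alpha^i$, $x_1^i$ and $x_2^i$ are unique, and every optimal dual solution has at least $p+1$ positive components.*

(iii) *For $i\le k$ we have $\min_xr(x,\alpha^i)\le-2\sigma$ and $m-h_i\ge1/2$.*

*Proof.* Write $y=(v,z)$ with $v\in\mathbb R^{p-2}$, and put

$$n=k+3,\qquad \delta=\tfrac12(64n)^{-1/(p-1)},\qquad\kappa=\frac1{20p},\qquad\sigma=\frac{\kappa\delta^2}{10}.$$

Let $T$ be a uniform grid in $[-1,1]^{p-1}$ which contains the corners and has spacing at most $\delta/p$. For $t\in[-1,1]^{p-1}$ define

$$q_t(\alpha)=|t|^2-2t\cdot(s,v)+z,\qquad Q_t=\kappa q_t.$$

In Section 3 take $y_0=(0,1)$, all $B_j$ equal to $[-2/\kappa,2/\kappa]^{p-1}$, and $d_j=d=1/(16n)$ for $j\le n$. For vectors $\tau_j\in[-1,1]^{p-2}$, to be chosen below, put $u_0=0$, $u_j=2\tau_j-u_{j-1}$, and

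$$L_j=1+A_j\ell_j,\qquad\ell_j=(-1)^js-b_j+\eta(z-2u_j\cdot v),\qquad0\le j\le k+2.$$

Let $s_j$ be the value of $s$ at which $L_{j-1}=L_j$ when $\eta=0$. By Lemma 1(i), $|s_j|\le1/4$ and $|s_i-s_j|\ge|i-j|d/2$.

Choose $\eta>0$ so small that, whatever the $\tau_j$, each $L_j$ is a ramp and $|s-s_j|\le\delta^2/16$ on the ridge of $L_{j-1},L_j$. By (3.3), on that ridge $L_j$ is an increasing affine function of $z-2\tau_j\cdot v$.

The problem is (3.1), with the functions $L_j$, the functions $Q_t$ for $t\in T$, and $H=\sigma(s-1)$. The set $X^0$ consists of $L_0$, $L_1$ and the corners of $T$.

The corners give $\Lambda\le C_p$ and condition (b) of Lemma 2, and condition (a) is clear. The vector $(s,v,z)=(2,0,5)$ gives (i). On $P$ we have $s\ge1$, and $z\ge1-p$ by averaging over the corners. Hence $m\ge\inf_PL_0\ge3/2$.

We show by induction that at step $j-1$ the points held are $L_0,\dots,L_j$, the corners, and grid points $t^1,\dots,t^{j-1}$ whose first coordinates satisfy $|t^i_1-s_i|\le\delta$.

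If $|t_1^i-s_j|<\delta$, then $j-i<4\delta/d$. So fewer than $64n\delta$ of the held grid points have first coordinate within $\delta$ of $s_j$. The cubes of side $2\delta$ about their remaining coordinates have total volume less than

$$64n\delta(2\delta)^{p-2}=1/2.$$

For $p=2$ this means that there are no such points. Thus, for a set of $\tau_j$ of positive measure, $\bar t=(s_j,\tau_j)$ is at distance at least $\delta$ from every held grid point.

Choose $\tau_j$ in this set so that $(0,-2\tau_j,1)$ lies in no proper subspace spanned by $\nabla\ell_{j-1}$ and some of the $\nabla q_t$, $t\in T$. Such a subspace cannot contain all of $\{0\}\times\mathbb R^{p-1}$, so only a null set is excluded.

Consider the ridge point with $v=\tau_j$ and $z=|\bar t|^2-\delta^2/2$. There

$$q_t=|t-\bar t|^2-\delta^2/2-2t_1(s-s_j),$$

so $0\le Q_t\le1/2$ for every held $t$. By Lemma 2 this point is feasible, and the solution has no larger value of $z-2\tau_j\cdot v$. At the solution, therefore,

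$$q_{\bar t}\le-\delta^2/2+2s_j(s_j-s)\le-15\delta^2/32.$$

Now $\bar t$ is a convex combination of the vertices of its grid cell, and $q_t-|t-\bar t|^2$ is affine in $t$. Hence

$$\min_{t\in T}q_t\le q_{\bar t}+(p-1)\delta^2/p^2\le-\delta^2/5.$$

Thus $\min Q_t\le-2\sigma$, whereas $H\ge-5\sigma/4$ and the ramps are positive. The minimum point is therefore a grid point $t^j$ nearest to $(s,v)$, and $|t_1^j-s_j|\le\delta$.

Since $q_t$ is convex in $t$ and the corners are held, every $Q_t$ is at most $h<1$. By Lemma 1(iii), the maximum point is $L_{j+1}$. This completes the induction and proves (iii) for the run constructed.

In any optimal dual solution, $L_{j-1}$ and $L_j$ have positive multipliers by Lemma 2, and the earlier ramps have none by Lemma 1(ii). The dual equations then place

$$\nabla\ell_{j-1}+\nabla\ell_j=2\eta(0,-2\tau_j,1)$$

in the span of $\nabla\ell_{j-1}$ and those $\nabla q_t$ which have non-zero multipliers. By the choice of $\tau_j$, this span is $\mathbb R^p$. So at least $p+1$ multipliers are positive, and complementary slackness determines the solution uniquely.

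It remains to remove ties between minimum points. The $t^j$ are distinct and are not corners. Multiply each $Q_{t^j}$ by $1+\omega/j$, with $\omega>0$ small. The lower constraints are unchanged. For $h\le1$, the upper constraints at these points remain strictly implied by those at the corners, since $q_t$ is strictly convex in $t$. The solutions are thus unchanged, and each $t^j$ is now the only minimum point at its step. ∎

*Remark.* Since $E(\alpha^i)\ge2\sigma$, both estimates of Theorem 1 are sharp up to constants depending on $p$. For $m-h_k$, sharpness is shown only with $\sigma$ of order $k^{-2/(p-1)}$. The problem depends on $k$, and no uniform bound on its derivatives is asserted.

## 5. Discarding Points and the Failure of Convergence

**THEOREM 3.** *There is a problem with $p=3$, $C^\infty$ data and a vector whose residual is strictly positive, together with an initial set of four points, having the following property. For every $N$ there is $c_N>0$ such that, on every run,*

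$$\min_{x\in X}r(x,\alpha^k)\le-c_N\tag{5.1}$$

*whenever each of $X^0,\dots,X^k$ has at most $N$ points.*

The ramps will form a binary tree, and the branch taken will record whether points close to a chosen place are being held. The tree thereby carries out a plan of inspection that no bounded store can outlast.

We begin with the lower constraints. *Site* $i\ge1$ has centre $\tau_i=2^{-i}$, and has two *nodes*

$$\tau_i\pm2^{-i-e-2}$$

of each *depth* $e\ge0$. Different sites occupy disjoint subintervals of $(0,5/8]$. List the nodes as $t^{(1)},t^{(2)},\dots$ in order of increasing $i+e$. Let $\rho_l>0$ be the distance from $t^{(l)}$ to the other nodes and $\pm1$. Choose $\mu_l>0$ with

$$\sum_l\mu_l\le1,\qquad 2\sum_{l'>l}\mu_{l'}<\mu_l\rho_l.$$

With $\alpha=(s,v,z)$ and $-1\le t\le1$, put

$$\psi(t)=\sum_l\mu_l|t-t^{(l)}|,\qquad q(t)=\psi(t)-vt+z,\qquad Q_t=q(t)/16.$$

If $t_1<t_2$ are nodes or $\pm1$, their *chord function* is the function $q$ which vanishes at both.

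**LEMMA 3.** *A chord function has $|v|\le1$, $|z|\le3$ and $|q|\le4$, and is non-negative outside $(t_1,t_2)$. If this interval contains a node, then $q<0$ on the interval, and the only minimum point of $q$ is the earliest node in it.*

*Proof.* The first statement holds because $\psi$ is convex, has Lipschitz constant at most 1, and lies in $[0,2]$.

On $[t_1,t_2]$, $q$ is the sum, over the nodes inside the interval, of $\mu_l|t-t^{(l)}|$ minus its linear interpolant at $t_1,t_2$. The earliest term has slope at most $-\mu_l\rho_l$ to the left of its node, and at least $\mu_l\rho_l$ to the right. The slopes of the other terms total at most $2\sum_{l'>l}\mu_{l'}$ in modulus. ∎

We next describe the plan. *Group* $n$ consists of the sites $2^{n-1}\le i<2^n$, labelled by strings of $n-1$ binary digits. For this group put $D_1=1$, and for $g=1,\dots,n$ make the following choices in turn.

- Choose $\epsilon_g\in(0,1)$ so that, at each site of the group, the chord function of the two nodes of depth $D_g-1$ is at most $-3\epsilon_g$ at the centre.
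- Choose an integer $D'_g\ge D_g$ so that all nodes of depth greater than $D'_g$ are within $\epsilon_g/1000$ of their centres.
- Put $D_{g+1}=D_g'+2n+3$.

The plan has *stages* $j=1,2,\dots$. Each stage makes a *probe* $(\tau,\epsilon)$, where $\tau$ is the centre of a site, and receives an *answer* 0 or 1.

A *round* at a site of group $n$ consists of $n+1$ stages which probe that site with $\epsilon=\epsilon_1,\dots,\epsilon_n,\epsilon_n$. The last answer is ignored. The *grade* of the round is the largest $g\le n$ whose probe was answered 1, or is 0 if there is none. The first round is at site 1. After a round of grade $g$, the next round takes place

- at the same site, if $g=0$;
- at the site obtained by changing the $g$th digit, if $1\le g<n$;
- at the first site of the next group, if $g=n$.

Because the last answer of a round is ignored, the probe of stage $j$ depends only on the answers at stages up to $j-2$.

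Let $T_0=\{-1,1\}$. Only finitely many sites can be probed at stage $j$. Let $T_j\supset T_{j-1}$ consist of $\pm1$ and a finite initial segment of the list of nodes. We take the segment long enough to contain, for each of these sites, a node closer to the centre than any point of $T_{j-1}$.

In Section 3 take $d_j=2^{-j-4}$, $y_0=(0,1)$ and $B_0=[-300,300]^2$. For $j\ge1$, let $B_j$ contain in its interior every $y$ for which $0\le Q_t\le1$ at two distinct points of $T_{j-1}$.

Consider the tree with one vertex at each of levels 0 and 1, in which every vertex of level at least 1 has two children, labelled 0 and 1. Read the label at level $i+1$ as the answer at stage $i$. A vertex $\pi$ of level $j-1$ then determines the probe $(\tau_\pi,\epsilon_\pi)$ of stage $j$.

**LEMMA 4.** *There are affine functions $\ell^0_\nu(s)$ and numbers $0<\eta_j\le10^{-4}$ such that, for each vertex $\nu$ of level $j$,*

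$$L_\nu=1+A_j\big(\ell_\nu^0(s)+\eta_j(q(\tau_\nu)+\epsilon_\nu)\big)$$

*is a ramp of level $j$. Moreover, if $\nu$ has parent $\pi$ and $(\tau,\epsilon)=(\tau_\pi,\epsilon_\pi)$, then the following hold on the ridge of $L_\pi,L_\nu$.*

(i) *$L_\nu$ is an increasing affine function of $z-\tilde\tau v$. Here $0<\tilde\tau\le1/2$, $|\tilde\tau-\tau|\le\epsilon/1000$, and the closed interval between $\tau$ and $\tilde\tau$ misses $T_{j-1}$.*

(ii) *If $y\in B_0$, only a child of $\nu$ can give the largest ramp of the tree. If child 1 does so, then $q(\tau)>-2\epsilon$. If child 0 does so, then $q(\tau)<-\epsilon/2$.*

*Proof.* At levels 0 and 1 take $\ell^0=s-b_0$ and $\ell^0=-s-b_1$. For $\nu$ of level $j\ge1$, let $s_\nu$ be the solution of $A_j\ell_\nu^0=A_{j-1}\ell_\pi^0$. Suppose inductively that the $s_\nu$ of level $j$ are distinct. Give the children of $\nu$ the functions

$$(-1)^{j+1}s-b_{j+1}+\frac{d_{j+2}}{400}\big(s^2-(s-c)^2\big),\qquad c=s_\nu\pm(-1)^j\xi_\nu,\tag{5.2}$$

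with the plus sign for child 1. Here $0<\xi_\nu<1/4$, and $\xi_\nu$ is less than a quarter of the least distance between the $s_\nu$ of this level.

These functions are affine, and satisfy (3.2) with half the permitted error. Near $s_\nu$, the two children of $\nu$ exceed all other functions (5.2) of their level. The value for child 1 minus that for child 0 is a positive multiple of $(-1)^j(s-s_\nu)$.

Siblings agree only at $s_\nu$, whereas by Lemma 1(i) their crossings with their parent have the opposite sign. So these two crossings are distinct. Also, a prescribed crossing arises for at most two values of $c$. Choosing the $\xi_\nu$ one at a time, we can therefore make all crossings at level $j+1$ distinct.

Now put $w_\nu=q(\tau_\nu)+\epsilon_\nu$, and let $\gamma_\nu$ be the modulus of the slope of $\ell^0_\nu$. On the ridge, elimination of $s$ shows that $L_\nu$ is an increasing affine function of

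$$\gamma_\nu\eta_{j-1}w_\pi+\gamma_\pi\eta_jw_\nu.$$

This gives (i) when $\eta_j/\eta_{j-1}$ is small. On the ridge we also have

$$(-1)^j(s-s_\nu)(A_{j-1}\gamma_\pi+A_j\gamma_\nu)=A_{j-1}\eta_{j-1}w_\pi-A_j\eta_jw_\nu.$$

Let $y\in B_0$. If $\eta_{j-1}$ and $\eta_j$ are small, then $s$ is close to $s_\nu$. If $\eta_j/\eta_{j-1}$ is small and $|w_\pi|\ge\epsilon/2$, then $(-1)^j(s-s_\nu)$ has the sign of $w_\pi$, and its modulus is at least a fixed multiple of $\eta_{j-1}$. For sufficiently small $\eta_{j+1}$, the resulting strict inequalities between the functions (5.2) hold also between the ramps of level $j+1$. With Lemma 1(iii), this gives (ii).

Including (3.2), each $\eta_j$ is subject to finitely many upper bounds depending on its predecessors. The $\eta_j$ can thus be chosen successively. ∎

We assemble the problem on $X=[0,3]$. On $[0,1]$ let $r(x,\alpha)=Q_{t(x)}$, where $t(x)$ increases strictly from $-1$ to $1$ and is defined as follows.

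The closure of the set of nodes is countable. It divides $[-1,1]$ into gaps, on each of which $\psi$ is affine, and $O(n)$ of the gaps have length in $[2^{-n-1},2^{-n}]$. To a gap of length $\lambda$ allot an $x$-interval of length proportional to $(\log(4/\lambda))^{-3}$, preserving order. On this interval let $t(x)$ cross the gap by a rescaled copy of a fixed, strictly increasing $C^\infty$ step which is flat at both ends. Then $t(x)$ and $\psi(t(x))$ are sums of such steps, and the series converge uniformly with all derivatives.

On $[1,2]$ pass from $Q_1$ to the constant 1 by the same step. On $[2,3]$ use (3.1) with the ramps $L_\nu$, giving those of level $j$ supports of length proportional to $4^{-j}$. Since $A_j\le2^{-j^2/2}$, this series also converges with all derivatives.

The data are therefore $C^\infty$, and the residual at $(0,0,1)$ is strictly positive. The set $X^0$ consists of $Q_{-1}$, $Q_1$ and the ramps of levels 0 and 1.

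**LEMMA 5.** *Every run divides into stages $j=1,2,\dots$, each of one or two steps. In stage $j$ the points held are a ramp $L_\nu$ of level $j$, its parent $L_\pi$, possibly earlier ancestors, and the $Q_t$ for $t$ in a set $S\subset T_{j-1}$ with $|S|\ge2$. The stage ends with the step at which $x_1^k$ is a child of $\nu$. With $\tau=\tau_\pi$, one of the following holds at each step.*

(a) *$S$ has points on both sides of $\tau$. Then $q$ is the chord function of the nearest such points, $x_2^k$ is the earliest node between them, and the stage ends.*

(b) *$S$ lies on one side of $\tau$. Then $x_2^k$ is $Q_{-1}$ or $Q_1$, and the residual there is at most $-1/32$.*

*Proof.* The description holds initially. Whenever it holds, Lemma 2 applies. So the solution lies on the ridge, and $L_\pi,L_\nu\in Y^k$. By Lemma 4(i), the solution's value of $q(\tilde\tau)$ is at most that of any competitor with $y\in B_0$ and $0\le q\le8$ on $S$.

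In case (a), the chord function is such a competitor. The solution is non-negative at the two points, and $\tilde\tau$ lies strictly between them. The solution must therefore equal the chord function. Lemmas 1, 3 and 4 give the remaining assertions, and the new node lies in $T_j$ by the definition of that set.

In case (b), suppose that $S$ lies to the right of $\tau$. Take the competitor with $v=-3$ which vanishes at $\min S$. The solution minus this competitor is affine in $t$, non-positive at $\tilde\tau$ and non-negative at $\min S$. Hence the solution has $v\le-3$ and $q(\tilde\tau)<0$. If $S$ lies to the left, the same argument gives $v\ge3$ and $q(\tilde\tau)<0$.

In either situation $q$ is strictly monotone, with slope at least $|v|-1$ in modulus. Since $S$ contains a node, one of $Q_{-1},Q_1$ is at least $|v|/64$, and the other is at most $-|v|/64$.

If $y\in B_0$, Lemmas 1 and 4 show that $x_2^k$ is the negative one of these two, and that $x_1^k$ is the positive one or a child of $\nu$. Suppose that $y\notin B_0$. The constraint at a point of $S$ gives $|z|\le|v|+18$, so $|v|>200$. Every ramp then has modulus at most

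$$1.51+10^{-4}(2|v|+21)<|v|/64,$$

and the two extreme points are $Q_{-1}$ and $Q_1$. This proves (b). It also shows that a step which does not end the stage adds both $\pm1$, so the next step is in case (a).

When the stage ends, $y\in B_0$. All ramps are then positive, and they increase with $z$. The set $Y^k$ must contain a point of $S$, since otherwise decreasing $z$ would lower its value. The point $x_2^k$ is not in $S$, so the new $S$ again has at least two points. ∎

The label of the child found at the end of a stage is its answer, so every run follows the plan. Call a node *deep* if its depth is positive. The *depth of a site* at a given step is the greatest depth of its held nodes, or 0 if there are none. We need two facts.

**(F1)** *The depth of a site increases only as a result of the last step of a stage probing that site, and then by at most 1.*

Indeed, suppose that a node of depth $e\ge1$ is added. We are in case (a), with points $t_1<\tau<t_2$. The two nodes of depth $e-1$ at the same site come earlier in the list, so neither lies in $(t_1,t_2)$. They therefore enclose $t_1$, $\tau$ and $t_2$. Thus this site is the one probed, and its depth was already at least $e-1$.

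**(F2)** *At the last step of a probe with $\epsilon=\epsilon_g$, the depth of the site is at least $D_g$ if the answer is 1, and at most $D_g'$ if the answer is 0.*

If the depth is less than $D_g$, the chord function $\bar q$ of the nodes of depth $D_g-1$ is a competitor. So $q(\tilde\tau)\le\bar q(\tilde\tau)$. Since $q-\bar q$ has slope at most 301 in modulus,

$$q(\tau)\le\bar q(\tau)+\epsilon\le-2\epsilon,$$

and the answer is not 1. If the answer is 0, then $q(\tau)<-\epsilon/2$. But $q\ge0$ on $S$, and $q$ has Lipschitz constant at most 301. So no point of $S$ is within $\epsilon/1000$ of $\tau$.

For $1\le g\le n$, a *$g$-block* is a maximal set of sites in group $n$ which agree in digits $g,\dots,n-1$. It is *clean* if none of its deep nodes is held. After a round of grade less than $g$, the plan remains in the same $g$-block.

**LEMMA 6.** *Suppose that a $g$-block is clean at the first step of a round which takes place in it. Consider the period from that step to the end of the first round of grade at least $g$, or for ever if there is no such round.*

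(i) *Throughout the period, the sites of the block have depth at most $D_g'+2n+2$.*

(ii) *If the period ends, then at one of its steps at least $g$ deep nodes of the block are held.*

*Proof.* At any step of the period, all its rounds at a given site, except possibly the latest, have grade less than $g$. If the site has had at most one round in the period, its depth is at most $n+1$ by (F1). Otherwise, by (F2), its depth was at most $D_g'$ at a step of the last round but one. By (F1) it has since increased by at most $2n+2$. This proves (i).

For $g=1$, (ii) follows from (F2). Assume it for $g$, and consider a $(g+1)$-block, whose two halves are $g$-blocks. The period divides into visits to the two halves alternately, each visit ending with its first round of grade at least $g$. Suppose that the period ends, but that at most $g$ deep nodes of the block are held at every step.

The first visit starts with its half clean. If a visit starts with its half clean, then by induction $g$ deep nodes of that half are held at one of its steps. At that step the other half is clean, and by (F1) it is still clean when the next visit starts. Thus every visit starts clean.

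By (i), all depths in the half last visited are at most $D_g'+2n+2<D_{g+1}$ during that visit. But the final round has grade at least $g+1$, which contradicts (F2). ∎

*Proof of Theorem 3.* Group $n$ is an $n$-block, and by (F1) it is clean when first entered. By Lemma 6(ii), the run cannot leave it without holding at least $n$ points at once.

So, while at most $N$ points are held, only the finitely many sites of groups $1,\dots,N+1$ are probed. By Lemma 6(i), the depth of the site being probed is bounded by a number $D$ depending only on $N$.

In case (a) of Lemma 5, $q(\tau)$ is therefore at most the value at $\tau$ of the chord function of the nodes of depth $D$ at that site. These values are negative, and there are finitely many of them. In case (b) the minimum residual is at most $-1/32$. This proves (5.1). ∎

**COROLLARY.** *For every $N$ there is a problem with $p=3$, $C^\infty$ data and a vector whose residual is strictly positive, together with an initial set of four points, such that $m\ge7/4$, while $h_k<1$ for all $k$ on every run holding at most $N$ points.*

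*Proof.* Extend $X$ to $[0,4]$, and place $H=c_N(s-1)/2$ on $[3,4]$ by (3.1). At the iterates of the original problem $|s|\le1/4$, so $-c_N<H<1$. By (5.1) and induction, no point of the extension is ever chosen. Hence the runs are those of the original problem, and $h_k<1$.

On the new feasible set, $s\ge1$ and $q\ge0$, so the ramp of level 0 is at least $7/4$. The residual at $(2,0,1)$ is strictly positive. ∎

The failure in Theorem 3 is not caused by a choice among solutions. The theorem holds for every choice, and if $X^0$ is never discarded then only case (a) of Lemma 5 occurs, so every linear program has a unique solution. The theorem concerns steps 1–3 as stated, and does not exclude bounded storage for algorithms which select their points differently. Our functions $\phi_i$ are not analytic and do not form Chebyshev sets. Whether bounded storage can fail in the same way for analytic data, or for $p=2$, is left open.
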